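# Sharp and Local Gaussian Approximation for Two-Timescale Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case rate of normal approximation, in convex distance, for linear two-timescale stochastic approximation (TTSA) with martingale-difference noise. For fast and slow step sizes of order $k^{-a}$ and $k^{-b}$, the rate is $n^{-a/2}+n^{-(1-b)}$ for the Polyak–Ruppert average. The last iterate has the additional term $n^{-(b-a)}$. There are no logarithmic factors, and one bounded scalar example attains both rates. For the average, this improves the best known rate from $n^{-1/4}$ to the optimal $n^{-1/3}$, and moment conditions replace boundedness of the noise. For bounded noise, martingale or Markov, we also go beyond convex sets. We compare the law of the error with its Gaussian limit on all Borel sets, and deduce a local limit theorem for the average on balls of radius almost $n^{-1/2}$. The results apply to GTD and TDC.

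## 1 Introduction

Two-timescale stochastic approximation [4] updates two coupled variables with different step sizes. Its linear form includes the policy evaluation algorithms GTD and TDC [16]. Confidence regions for these algorithms are built from a normal limit, so their coverage depends on the accuracy of Gaussian approximation (GAR).

Linear TTSA estimates the solution $(\theta^\star,w^\star)$ of the system $A_{11}\theta+A_{12}w=b_1$, $A_{21}\theta+A_{22}w=b_2$. Given observations $X_1,X_2,\dots$ and a deterministic starting point, it computes
$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\mathbf b_1(X_{k+1})-\mathbf A_{11}(X_{k+1})\theta_k-\mathbf A_{12}(X_{k+1})w_k\},\\
w_{k+1}&=w_k+\gamma_k\{\mathbf b_2(X_{k+1})-\mathbf A_{21}(X_{k+1})\theta_k-\mathbf A_{22}(X_{k+1})w_k\},
\end{aligned}\tag{1}
$$
where $\beta_k=c_{0,\beta}(k+k_0)^{-b}$ and $\gamma_k=c_{0,\gamma}(k+k_0)^{-a}$. Put $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$ and $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$.

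Butyrin, Rubtsov, Naumov, Ulyanov and Samsonov [5, Theorem 1] studied bounded martingale noise. They bounded the convex distance from $\sqrt n\Delta(\bar\theta_n-\theta^\star)$ to its limit by $n^{-a/2}+n^{-(1-b)/2}$, up to logarithms. This is at best $n^{-1/4}$. They left open both lower bounds and the removal of boundedness. Our contributions are as follows.

- **Exact rates.** We prove the bound $n^{-a/2}+n^{-(1-b)}$ for the average, a corresponding bound for the last iterate, and matching lower bounds (Theorems 1–3). The optimal rates are $n^{-1/3}$ for the average and $n^{-1/4}$ for the last iterate.
- **Weaker assumptions.** Both optimal rates need only a conditional moment of order above $8/3$ for the additive noise, and of order $2$ for the random matrices. The offset $k_0$ need not grow with $n$.
- **All Borel sets.** For bounded martingale or Markov noise, we compare the two laws on arbitrary Borel sets, at a spatial resolution polynomially finer than the rates above (Theorem 4 and Corollary 1).

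**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbb E_k$ for expectation given $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The vectors $Z,Z_1,Z_2$ are standard Gaussian and independent of everything else. For a set $B$, let $B^h=\{x:\operatorname{dist}(x,B)\le h\}$. Put $\beta_{s:t}=\sum_{i=s}^{t-1}\beta_i$, define $\gamma_{s:t}$ likewise, and let $r_k=\beta_k/\gamma_k$.

Positive constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on the model, the dimensions, the starting point and $a,b,c_{0,\beta},c_{0,\gamma}$. They never depend on $n$ or $k_0$. Statements about (1) are for $n$ larger than such a constant.

**Related works.** Asymptotic normality of TTSA was proved in [13, 15], and finite-time mean-square bounds in [11]. Kong et al. [14] obtained a Wasserstein-1 rate of about $n^{-1/4}$ for the average, assuming that the whole noise has constant conditional covariance. The closest work is [5], whose setting we adopt.

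For single-timescale linear recursions with i.i.d. data, the convex-distance rate $n^{-1/3}$ of [6] was improved to $n^{-1/2}$ in [7], by removing the analogue of the term $n^{-a/2}$. Both proofs use independence. Theorem 3 shows that this term cannot be removed under martingale noise. Single-timescale recursions with Markov noise are treated in [17, 20], and local limit theorems for Robbins–Monro procedures in [12]. See [10, 21] for martingales with deterministic terminal quadratic characteristic. In our problem that characteristic is random.

## 2 Gaussian approximation for SA algorithms

The convex distance is $\rho^{\rm Conv}(W,Y)=\sup_B|\mathbb P(W\in B)-\mathbb P(Y\in B)|$, with the supremum over convex Borel sets. The proof in [5] splits the error into a linear statistic and a remainder, and pays for the size of the remainder. We keep the error as one weighted martingale, as [6, 20] do for its leading part. We then pay only for the effect of the multiplicative noise on conditional covariances.

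We use two classical facts. First, if $Y$ is Gaussian with covariance $\succeq cI$, then [1, 2]
$$
\mathbb P(\operatorname{dist}(Y,\partial B)\le t)\le Ct\qquad\text{for all convex }B\text{ and }t>0.\tag{2}
$$
Let $\sigma>0$ and $f_B(x)=(1-\operatorname{dist}(x,B)/\sigma)_+$. Passing to outer and inner parallel sets and using (2) gives
$$
\begin{aligned}
\rho^{\rm Conv}(W,Y)&\le\sup_{B\text{ convex}}|\mathbb Ef_B(W)-\mathbb Ef_B(Y)|+C\sigma,\\
\rho^{\rm Conv}(W',Y)&\le\rho^{\rm Conv}(W,Y)+C\sigma+\mathbb P(\|W-W'\|>\sigma).
\end{aligned}\tag{3}
$$
Second, let $\Sigma\succ0$ be fixed and $\|m\|+\|V-\Sigma\|\le\delta$ with $\delta$ small. The formula for the Gaussian density gives
$$
\Big|\log\frac{d\mathcal N(m,V)}{d\mathcal N(0,\Sigma)}(x)\Big|\le C\delta(1+\|x\|^2),\qquad\text{hence}\qquad\rho^{\rm Conv}(\mathcal N(m,V),\mathcal N(0,\Sigma))\le C\delta.\tag{4}
$$

Our errors may be discrete, so a comparison on all Borel sets must allow the sets to be enlarged. We call $W$ and $Y$ **$(\eta,h,\delta)$-close** if, for every Borel set $B$,
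$$
\mathbb P(W\in B)\le(1+\eta)\mathbb P(Y\in B^h)+\delta,\qquad\mathbb P(Y\in B)\le(1+\eta)\mathbb P(W\in B^h)+\delta.
$$
Two such relations with $\eta\le1$ can be chained. The radii add, and the other parameters add up to a factor $2$. The case $\eta=0$ is the Prokhorov-type comparison studied for independent sums in [18, 19] and for martingales in [8]. In the next result, errors in the first two conditional moments affect only $\eta$, which keeps $h$ small.

**Proposition 1.** *Let $q\ge1$ and $\tau>0$. Let $(M_k,V_k)_{k=0}^n$ be adapted, with $M_k\in\mathbb R^d$, $V_k\succeq0$ and $V_n=0$. Put $\xi_k=M_{k+1}-M_k$, $D_k=V_{k+1}-V_k$ and $\tilde V_k=V_k+2q\tau^2I$. Suppose that deterministic matrices $S_k$ and numbers $\ell_k,\eta_k\ge0$ satisfy, almost surely,*
$$
\xi_k\xi_k^\top\preceq S_k,\qquad\pm D_k\preceq S_k,\qquad S_k\preceq\tau^2I,\qquad S_k\preceq\ell_k^2\tilde V_k,\tag{5}
$$
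$$
\sqrt q\,\|\tilde V_k^{-1/2}\mathbb E_k\xi_k\|+q\,\|\tilde V_k^{-1/2}\mathbb E_k[\xi_k\xi_k^\top+D_k]\tilde V_k^{-1/2}\|\le\eta_k.\tag{6}
$$
*If $\eta=\sum_k\eta_k\le c$, then $M_n$ and $M_0+V_0^{1/2}Z$ are $\big(C\eta,\ Cq\tau(1+\sum_k\ell_k^2),\ Cne^{-q}\big)$-close. Here $c$ and $C$ depend only on $d$.*

The proof is in Appendix A.

## 3 GAR for TTSA with martingale noise

**Assumptions and definitions.** Let $A$, $\mathbf A$ and $\mathbf b$ be the block matrices and vector formed from $A_{ij}$, $\mathbf A_{ij}$ and $\mathbf b_i$. Put $z^\star=(\theta^\star,w^\star)$, $z_k=(\theta_k,w_k)-z^\star$ and $\Lambda_k=\operatorname{diag}(\beta_kI,\gamma_kI)$. With $\varepsilon_k=\mathbf b(X_k)-\mathbf A(X_k)z^\star$ and $\tilde A_k=\mathbf A(X_k)-A$, recursion (1) becomes
$$
z_{k+1}=(I-\Lambda_kA)z_k+\Lambda_k(\varepsilon_{k+1}-\tilde A_{k+1}z_k).\tag{7}
$$

**A1.** $\mathbb E_k\varepsilon_{k+1}=0$, $\mathbb E_k[\tilde A_{k+1}z_k]=0$, and $\mathbb E_k[\varepsilon_{k+1}\varepsilon_{k+1}^\top]=\Gamma$ for a fixed, possibly singular, matrix $\Gamma$.

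**A2($\kappa$).** For a given $\kappa\in(0,1)$, $\mathbb E_k\|\varepsilon_{k+1}\|^{2+\kappa}+\mathbb E_k\|\tilde A_{k+1}\|^2\le C$ almost surely.

**A3.** The matrices $-A_{22}$ and $-\Delta$ are Hurwitz. With $\Pi=(I,\,-A_{12}A_{22}^{-1})$, the matrix $\Sigma_\varepsilon=\Pi\Gamma\Pi^\top$ is positive definite.

**A4.** $0<a\le b<1$ and $1\le k_0\le n^{1/8}$. If $a=b$, then $c_{0,\beta}/c_{0,\gamma}\le r_*$, where $r_*>0$ depends only on $A$ and $\Gamma$. Statements about the last iterate require $a<b$.

The noise assumptions of [5] imply A1 and A2($\kappa$) for every $\kappa$, and the proofs there also use invertibility of $\Sigma_\varepsilon$. A4 covers both a fixed $k_0$ and the polylogarithmic choice made in [5].

### 3.1 Moment bounds and weights

Let $\Phi_{s:t}=(I-\Lambda_{t-1}A)\cdots(I-\Lambda_sA)$, with $\Phi_{s:s}=I$, and let $K_{t,k}=\Phi_{k+1:t}\Lambda_k$. A superscript $\theta$ denotes the first block row. Let $\Sigma^{\rm last}\succ0$ solve $\Delta\Sigma^{\rm last}+\Sigma^{\rm last}\Delta^\top=\Sigma_\varepsilon$. We treat the two estimators together, using the following notation.

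| | Average | Last iterate |
|---|---|---|
| $T$ | $\sqrt n\Delta(\bar\theta_n-\theta^\star)$ | $\beta_n^{-1/2}(\theta_n-\theta^\star)$ |
| $\Sigma$ | $\Sigma_\varepsilon$ | $\Sigma^{\rm last}$ |
| $\tau$ | $n^{-1/2}$ | $\beta_n^{1/2}$ |
| $G_k$ | $\tau\Delta\sum_{t=k+1}^nK^\theta_{t,k}$ | $\tau^{-1}K^\theta_{n,k}$ |
| $g_j$ | $\tau\min(1,\beta_nj)$ | $\tau e^{-c\beta_nj}$ |
| $\delta_n$ | $n^{-a/2}+n^{b-1}$ | $n^{-a/2}+n^{b-1}+n^{a-b}$ |

Throughout, $j=n-k$ is the number of remaining steps. Unrolling (7) gives
$$
T=M_0+\sum_{k=0}^{n-1}G_k(\varepsilon_{k+1}-\tilde A_{k+1}z_k),\tag{8}
$$
where $M_0$ is the deterministic contribution of $z_0$. Since $\delta_n^3$ is at least $n^{-a}$ times any one term of $\delta_n$,
$$
\tau^2\lesssim\delta_n^3,\qquad n^{-1/3}\le\delta_n.\tag{9}
$$

**Proposition 2.** *Under A1–A4, $\mathbb E\|z_k\|^2\lesssim e^{-c\beta_{0:k}}+\gamma_k$.*

**Proposition 3.** *Assume A3 and A4, and put $U_k=\tau^2I+\sum_{i=k}^{n-1}G_i\Gamma G_i^\top$. Then:*

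*(a) $\|G_k\|\lesssim g_j\le\tau$ and $\|M_0\|\lesssim n^{-1/3}$.*

*(b) $\|U_0-\Sigma\|\lesssim\delta_n$.*

*(c) $\sum_k\operatorname{tr}(U_k^{-1}G_k\Gamma G_k^\top)\lesssim\log n$.*

*(d) There is an integer $N\asymp1/\gamma_n$ such that $\|U_k^{-1/2}\|g_j\lesssim\lambda_j$ for $j>N$, where $\lambda_j^2=j^{-1}e^{-cj\tau^2}$.*

Both are proved in Appendix B. During the last $N$ steps the fast variable has not yet equilibrated, and the remaining covariance may be degenerate. Part (c) lets us handle these steps without assuming $\Gamma\succ0$.

### 3.2 GAR for Polyak–Ruppert averaged TTSA

**Theorem 1.** *Assume A1, A2($\kappa$), A3 and A4. Then*
$$
\rho^{\rm Conv}\big(\sqrt n\Delta(\bar\theta_n-\theta^\star),\mathcal N(0,\Sigma_\varepsilon)\big)\lesssim\frac1{n^{a/2}}+\frac1{n^{1-b}}+\frac{\log n}{n^{\kappa/2}}.
$$
*The last term can be omitted if $\kappa>a$, in particular if the noise is bounded.*

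**Proof sketch.** We replace the increments in (8) by Gaussian ones, one at a time. The multiplicative noise changes the conditional covariance at step $k$ by a relative amount of order $\|z_k\|\approx\gamma_k^{1/2}$. This matters only when the partial sum is near the boundary of the test set. We bound the probability of that event by the distance being estimated, which gives a self-bounding inequality. The full proof is in Appendix C.

**Discussion.** The term $n^{-(1-b)/2}$ of [5, Theorem 1] is replaced by its square, and the logarithms disappear. For $a=b=2/3$ and $\kappa>2/3$ the rate is $n^{-1/3}$. If one insists on $a<b$, every exponent below $1/3$ is attained.

### 3.3 GAR for the last iterate

**Theorem 2.** *Assume A1, A2($\kappa$), A3 and A4. Then*
$$
\rho^{\rm Conv}\big(\beta_n^{-1/2}(\theta_n-\theta^\star),\mathcal N(0,\Sigma^{\rm last})\big)\lesssim\frac1{n^{a/2}}+\frac1{n^{b-a}}+\frac1{n^{1-b}}+\frac{\log n}{n^{b\kappa/2}}.
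$$
*The last term can be omitted if $\kappa>a/b$.*

**Discussion.** Appendix C proves this together with Theorem 1. The bound tends to zero for all $a<b$, whereas that of [5, Theorem 2] does so only when $3b>a+2$. For $a=1/2$, $b=3/4$ and $\kappa>2/3$ the rate is $n^{-1/4}$. The normalization $\beta_{n-1}^{-1/2}$ used in [5] changes the distance by $O(1/n)$.

### 3.4 Lower bounds

Let $(s_k)$ and $(s_k')$ be independent Rademacher sequences. Start from $\theta_0=w_0=0$ and set
$$
\begin{aligned}
\theta_{k+1}&=(1-\beta_k)\theta_k+\beta_k\big(s_{k+1}+s'_{k+1}-w_k+s_{k+1}|w_k|\big),\\
w_{k+1}&=(1-\gamma_k)w_k+\gamma_ks'_{k+1}.
\end{aligned}\tag{10}
$$
This is (1) with $X_{k+1}=(s_{k+1},s'_{k+1},\operatorname{sign}w_k)$ and $\mathbf A_{12}(X_{k+1})=1-s_{k+1}\operatorname{sign}w_k$. The coefficients are bounded, and A1–A3 hold with $z^\star=0$, $A_{11}=A_{12}=A_{22}=1$, $A_{21}=0$, $\Sigma_\varepsilon=1$ and $\Sigma^{\rm last}=1/2$. The example also satisfies the martingale noise assumptions of [5].

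**Theorem 3.** *For recursion (10), any step sizes satisfying A4, and either estimator,*
$$
\rho^{\rm Conv}(T,\mathcal N(0,\Sigma))\ge c\,\delta_n.
$$

The proof is in Appendix D.

**Discussion.** Thus $\delta_n$ is the exact worst-case rate for every admissible pair $(a,b)$. By (9), no such pair beats $n^{-1/3}$ for the average. Since $2\cdot\frac a2+(b-a)+(1-b)=1$, none beats $n^{-1/4}$ for the last iterate.

The last-iterate bounds of [5, Theorems 2 and 4] lack the term $n^{b-1}$, and cannot hold as stated for $b$ near $1$. At $a=2/3$ and $b=0.99$ they give $O(n^{-0.15})$. Appendix D gives the lower bound $cn^{-0.01}$, even for i.i.d. data. The discrepancy comes from the rate $n^{-b}$ stated in [5] for convergence of the normalized covariance. The variation of the step size contributes $n^{b-1}$ to that rate, in agreement with [14, Lemma 1].

## 4 Local GAR for TTSA with martingale or Markov noise

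In this section A1 may be replaced by the following assumption.

**B1.** $(X_k)$ is a Markov chain with arbitrary initial law, kernel $\mathrm P$ and invariant law $\pi$. For some $\varrho\in(0,1)$, $\sup_x\|\mathrm P^k(x,\cdot)-\pi\|_{\rm TV}\le C\varrho^k$. Moreover $\pi(\mathbf A_{ij})=A_{ij}$ and $\pi(\mathbf b_i)=b_i$. In this case $\Gamma=\lim_n n^{-1}\operatorname{Var}_\pi(\sum_{k=1}^n\varepsilon_k)$.

Put $\iota=0$ under A1 and $\iota=1$ under B1.

**Theorem 4.** *Assume A1 or B1, together with A3 and A4. Let $\mathbf A$ and $\mathbf b$ be bounded and $a>1/2$. For every $L\ge1$ there is $C$ such that, for either estimator, $T$ and $Y\sim\mathcal N(0,\Sigma)$ are $(\eta,h,n^{-L})$-close with*
$$
h=C\tau\log^2n,\qquad\eta=C(\delta_n+\iota\gamma_n/\tau)\log^{5/2}n.
$$

**Proof sketch.** We apply Proposition 1 with $V_k$ equal to the conditional covariance of the remaining additive noise. The multiplicative noise and the Markov bias then enter through (6), so they affect $\eta$ and not $h$. Their contribution over the last $N$ steps is small enough to be absorbed in $h$. The full proof is in Appendix E.

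**Corollary 1.** *In Theorem 4, fix $L$ large enough. Uniformly over $\|x\|\le\sqrt{\log n}$ and $2h\le r\le1$,*
$$
\frac{\mathbb P(\|T-x\|\le r)}{\mathbb P(\|Y-x\|\le r)}=1+O\Big(\eta+\frac hr\Big).
$$

*Proof.* Apply the two closeness inequalities to the balls about $x$ of radii $r$ and $r-h$, respectively. Dilating a ball from radius $r$ to $r\pm h$ changes its volume by a factor $1+O(h/r)$. It moves each point by at most $h$, so it changes the Gaussian density by a factor $1+O(h\sqrt{\log n})=1+O(\eta)$. Finally, the denominator is at least $n^{-C}$ with $C$ independent of $L$, so the additive error is negligible. ∎

**Discussion.** In dimension $d$, a convex-distance bound $\delta_n$ determines the probability of a ball asymptotically only when $r^d\gg\delta_n$. For the average, Corollary 1 does so whenever $r\gg n^{-1/2}\log^2n$, in every dimension and for all exponents allowed in Theorem 4.

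For the last iterate under A1, the resolution $h$ is optimal up to the factor $\log^2n$. To see this, take $A=I$ and $\theta_{k+1}=(1-\beta_k)\theta_k+\beta_kX_{k+1}$. Every translate of $\mathbb Z$ carries a centered law of variance one supported in $[-2,2]$: mix the centered law on the points adjacent to $0$ with the centered law on a point of $[-2,-1]$ and a point of $[1,2]$. Choosing the translate from the past, we can force $\theta_{k+1}\in\beta_k\mathbb Z$. Then $T$ lives on a lattice $B$ of mesh at least $\tau$, while $\mathbb P(Y\in B^h)\lesssim h/\tau$. Hence $h\gtrsim\tau$ is necessary.

By (2), Theorem 4 also bounds the convex distance by $C(\eta+h)$. Under B1 this gives, up to logarithms, $n^{-1/4}$ for the average at $a=b=3/4$ and $n^{-1/5}$ for the last iterate at $a=3/5$, $b=4/5$. The rate stated in [5] is $n^{-1/6}$ in both cases.

## 5 Applications to TDC and GTD

Consider GTD(0) and TDC in the form given in [5, Section 5]. Let $\varphi,\varphi'$ be the bounded features of consecutive states, $\lambda$ the discount factor, and $\delta^\star$ the temporal difference error at $\theta^\star$. Suppose that $\bar A=\mathbb E[\varphi(\varphi-\lambda\varphi')^\top]$ and $\bar C=\mathbb E[\varphi\varphi^\top]$ are invertible. Then $w^\star=0$, and:

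- for GTD(0), $A_{22}=I$, $\Delta=\bar A^\top\bar A$, $\varepsilon=(0,\delta^\star\varphi)$ and $\Pi\varepsilon=\bar A^\top\delta^\star\varphi$;
- for TDC, $A_{22}=\bar C$, $\Delta=\bar A^\top\bar C^{-1}\bar A$, $\varepsilon=(\delta^\star\varphi,\delta^\star\varphi)$ and $\Pi\varepsilon=\bar A^\top\bar C^{-1}\delta^\star\varphi$.

In both cases $\Gamma$ is singular, but A3 holds whenever the long-run covariance of $\delta^\star\varphi$ is nonsingular. With i.i.d. transitions, Theorems 1 and 2 allow random rewards with a finite moment of order $2+\kappa$. With bounded rewards, Theorem 4 applies to i.i.d. transitions and to a uniformly ergodic trajectory.

## 6 Conclusion

We found the exact worst-case convex-distance rates for linear TTSA with martingale noise, and proved a local Gaussian approximation that also covers Markov noise. We have not tracked the dependence on dimension. We do not claim optimality of the $\kappa$-dependent terms, of the rates under B1, or of the resolution $h$ for the average.

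## Appendix A. Martingale limit theorem for Borel sets

We prove Proposition 1. As in [18], we combine Lindeberg's method with a smoothed indicator of the set. At each step, the third-order remainder is absorbed by enlarging the set slightly.

Since $S_k\preceq\tau^2I\preceq\tilde V_k/(2q)$, we may assume $\ell_k^2\le1/(2q)$. Fix a nonempty Borel set $B$ and $\omega\ge\tau$. For $r\in\mathbb R$ define
$$
f_r(x)=\big(1+e^{(\operatorname{dist}(x,B)-r)/\omega}\big)^{-1},\qquad u_k(r)=\mathbb E_kf_r(M_k+\tilde V_k^{1/2}Z).
$$
The function $f_r$ is Lipschitz, with $\|\nabla f_r\|\le\partial_rf_r\le f_r/\omega$ almost everywhere. Also $|\partial_r^2f_r|\le\partial_rf_r/\omega$. Hence
$$
0\le u_k'\le u_k/\omega,\qquad|u_k''|\le u_k'/\omega.\tag{A.1}
$$

**Step 1: one increment.** We claim that, for some $C_1\ge1$ depending only on $d$,
$$
|\mathbb E_ku_{k+1}(r)-u_k(r)|\le C_1\big(\eta_ku_k(r)+q\tau\ell_k^2u_k'(r)+e^{-q}\big).\tag{A.2}
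$$
Drop the index $k$, and put $y=\tilde V^{-1/2}\xi$ and $E=\tilde V^{-1/2}D\tilde V^{-1/2}$. By (5), $D=S^{1/2}D'S^{1/2}$ with $\|D'\|\le1$. Therefore
$$
\|\xi\|\le\tau,\qquad\|y\|\le\ell,\qquad\|E\|\le\ell^2\le\tfrac12,\qquad\|D\tilde V^{-1/2}\|\le\tau\ell.
$$
For $t\in[0,1]$, let $\phi_t$ be the density of $\mathcal N(ty,I+t^2E)$, and set
$$
F(t)=\int f_r(M+\tilde V^{1/2}z)\phi_t(z)\,dz.
$$
Then $F(0)=u_k(r)$ and $F(1)=u_{k+1}(r)$.

Let $\mathcal B=\{\|z\|^2\le16q\}$. For $i\le5$ we have $\|\nabla^i\phi_t\|\le C(1+\|z\|)^i\phi_t$. On $\mathcal B$ we have $\ell\|z\|\le3$, so $\phi_t\le C\phi_0$ there. Since $\phi_t(z)\le Ce^{-\|z\|^2/6}$, we also have $\int_{\mathcal B^c}(1+\|z\|)^5\phi_t\le Ce^{-q}$.

The density solves $\partial_t\phi_t=-y\cdot\nabla\phi_t+t\operatorname{tr}(E\nabla^2\phi_t)$. Consequently
$$
F'(0)+\tfrac12F''(0)=\int f_r(M+\tilde V^{1/2}z)\Big\{y\cdot z+\tfrac12\operatorname{tr}\big[(yy^\top+E)(zz^\top-I)\big]\Big\}\phi_0(z)\,dz.
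$$
Apply $\mathbb E_k$ and split the integral at $\mathcal B$. By (6), the result is at most $C\eta_ku_k(r)+Ce^{-q}$ in absolute value.

For the remainder, write $\partial_t\phi_t=-\operatorname{div}(y\phi_t-tE\nabla\phi_t)$ and integrate by parts:
$$
F'(t)=\int\nabla f_r(M+\tilde V^{1/2}z)\cdot J_t(z)\,dz,\qquad J_t=\xi\phi_t-tD\tilde V^{-1/2}\nabla\phi_t.
$$
We have $\partial_t^2J_t=\xi\,\partial_t^2\phi_t-D\tilde V^{-1/2}(2\nabla\partial_t\phi_t+t\nabla\partial_t^2\phi_t)$. The equation for $\phi_t$ then gives
$$
\|\partial_t^2J_t\|\le C\tau\sum_{i=2}^5\ell^i\|\nabla^i\phi_t\|.
$$
On $\mathcal B$ this is at most $Cq\tau\ell^2\phi_0$. Use $\|\nabla f_r\|\le\partial_rf_r$ on $\mathcal B$ and $\|\nabla f_r\|\le1/\tau$ outside it. We get $|F'''(t)|\le Cq\tau\ell^2u_k'(r)+Ce^{-q}$, and Taylor's formula proves (A.2).

**Step 2: enlarging the set.** Take $\omega=C_1\tau$ and $s_k=2q\omega\ell_k^2\le\omega$. By (A.1), both $u_k(r+s_k)-u_k(r)$ and $u_k(r)-u_k(r-s_k)$ are at least
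$$
\omega(1-e^{-s_k/\omega})u_k'(r)\ge\tfrac12s_ku_k'(r)=C_1q\tau\ell_k^2u_k'(r).
$$
Also $u_k(r)\le e\,u_k(r-s_k)$. Thus (A.2) yields
$$
(1-eC_1\eta_k)u_k(r-s_k)-C_1e^{-q}\le\mathbb E_ku_{k+1}(r)\le(1+C_1\eta_k)u_k(r+s_k)+C_1e^{-q}.
$$
Put $s=\sum_ks_k$ and iterate. If $eC_1\eta\le1/2$, we obtain
$$
\mathbb Eu_n(r)\le(1+C\eta)\mathbb Eu_0(r+s)+Cne^{-q},
$$
and the same inequality with $u_0$ and $u_n$ interchanged.

Now take $r=q\omega$. Then $\mathbf 1_B-e^{-q}\le f_r$ and $f_{r+s}\le\mathbf 1_{B^{2q\omega+s}}+e^{-q}$. Hence $M_n+\tilde V_n^{1/2}Z$ and $M_0+\tilde V_0^{1/2}Z$ are $(C\eta,2q\omega+s,Cne^{-q})$-close. In law, these vectors differ from those in the proposition by the independent summand $\sqrt{2q}\,\tau Z_1$. Its norm exceeds $Cq\tau$ with probability at most $Ce^{-q}$. ∎

## Appendix B. Matrix products, error moments and weights

For every fixed $c>0$ and $\alpha\in\{\beta,\gamma\}$,
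$$
\frac{t+k_0}{k+k_0}\lesssim e^{c\alpha_{k:t}}\ \ (k\le t),\qquad\sum_{k<t}\alpha_ke^{-c\alpha_{k+1:t}}\lesssim1,\qquad\sum_{t>k}\alpha_ke^{-c\alpha_{k+1:t}}\lesssim1.\tag{B.1}
$$
The first bound holds because $1/(i+k_0)\le c\alpha_i$ for all but boundedly many $i$. It allows us to interchange powers of $k+k_0$ and $t+k_0$ next to a factor $e^{-c\alpha_{k+1:t}}$, at the cost of decreasing $c$. The other two follow by comparison with $\int_0^\infty e^{-cx}dx$, after replacing $\alpha_k$ by $\alpha_t$ in the last one.

Let $\Psi_{s:t}=\prod_{i=s}^{t-1}(I-\beta_i\Delta)$. By A3 and Lyapunov's lemma, there are norms $\|\cdot\|_\Delta$, $\|\cdot\|_{22}$ and $c_1>0$ such that, for all small $\alpha\ge0$,
$$
\|I-\alpha\Delta\|_\Delta\le1-4c_1\alpha,\qquad\|I-\alpha A_{22}\|_{22}\le1-4c_1\alpha.
$$
In particular $\|\Psi_{s:t}\|\lesssim e^{-c\beta_{s:t}}$.

**Lemma 1.** *For $s\le t$ and $k<t$,*
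$$
\|\Phi_{s:t}\|\lesssim e^{-c\beta_{s:t}},\qquad\|K_{t,k}\|\lesssim\beta_ke^{-c\beta_{k+1:t}}+\gamma_ke^{-c\gamma_{k+1:t}},
$$
$$
\|K^\theta_{t,k}-\beta_k\Psi_{k+1:t}\Pi\|\lesssim\beta_k\big(r_ke^{-c\beta_{k+1:t}}+e^{-c\gamma_{k+1:t}}\big).\tag{B.2}
$$
*For $k$ larger than a constant, the constants in (B.2) depend only on $A$.*

*Proof.* We use an approximate version of the decoupling in [13, 11]. Suppose first that, for all $i\ge s-1$, the numbers $\gamma_i$ and $r_i$ are small in terms of $A$, and $(i+k_0)\beta_i\ge1$. Then $0\le r_i-r_{i+1}\le r_i\beta_i$.

Write $\Phi_{s:i}z=(\theta_i^\circ,w_i^\circ)$ and set
$$
p_i=w_i^\circ+A_{22}^{-1}A_{21}\theta_i^\circ,\qquad x_i=\theta_i^\circ-r_iA_{12}A_{22}^{-1}p_i.
$$
The homogeneous recursion reads $\theta^\circ_{i+1}=\theta_i^\circ-\beta_i(\Delta\theta_i^\circ+A_{12}p_i)$ and $w^\circ_{i+1}=w_i^\circ-\gamma_iA_{22}p_i$. The terms $\beta_iA_{12}p_i$ cancel in $x_{i+1}$, so
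$$
\begin{aligned}
x_{i+1}&=(I-\beta_i\Delta)x_i+O\big(r_i\beta_i(\|x_i\|+\|p_i\|)\big),\\
p_{i+1}&=(I-\gamma_iA_{22})p_i+O\big(\beta_i(\|x_i\|+\|p_i\|)\big).
\end{aligned}\tag{B.3}
$$
Since $r_i$ is small,
$$
\begin{aligned}
\|x_{i+1}\|_\Delta&\le(1-3c_1\beta_i)\|x_i\|_\Delta+Cr_i\beta_i\|p_i\|_{22},\\
\|p_{i+1}\|_{22}&\le(1-3c_1\gamma_i)\|p_i\|_{22}+C\beta_i\|x_i\|_\Delta.
\end{aligned}
$$
Therefore $\mathcal L_i=\|x_i\|_\Delta+r_i\|p_i\|_{22}$ satisfies $\mathcal L_{i+1}\le(1-2c_1\beta_i)\mathcal L_i$. Insert this into the inequality for $p$, and use $\beta_i\le r_s\gamma_i$, to get
$$
\|p_t\|\lesssim e^{-3c_1\gamma_{s:t}}\|p_s\|+r_se^{-2c_1\beta_{s:t}}\mathcal L_s.
$$
Unrolling the first line of (B.3) then gives
$$
\|x_t-\Psi_{s:t}x_s\|\lesssim r_s\sum_{i=s}^{t-1}\beta_ie^{-4c_1\beta_{i+1:t}}\big(e^{-2c_1\beta_{s:i}}\mathcal L_s+e^{-3c_1\gamma_{s:i}}\|p_s\|\big)\lesssim r_se^{-2c_1\beta_{s:t}}\mathcal L_s.
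$$
The last step uses $\sum_i\beta_ie^{-c_1\gamma_{s:i}}\lesssim r_s$ and $r_s\|p_s\|\lesssim\mathcal L_s$.

The bounds on $\mathcal L_t$ and $p_t$ prove the claim for $\Phi$. For $K$, take $s=k+1$ and $z=\Lambda_kv$ with $\|v\|=1$. Then $\|p_s\|\lesssim\gamma_k$, $\mathcal L_s\lesssim\beta_k$ and $x_s=\beta_k\Pi v+O(\beta_kr_k)$. Both claims follow, since $\theta_t^\circ=x_t+O(r_t\|p_t\|)$.

By A4, our initial supposition excludes only boundedly many indices. For these, $\beta_k$, $\gamma_k$ and $r_k$ are bounded above and below by positive constants, so the bounds extend after enlarging $C$. ∎

Lemma 1 and (B.1) give $\|K^\theta_{t,k}\|\lesssim\beta_ke^{-c\beta_{k+1:t}}$ and
$$
\sum_{k<t}\big(\|K_{t,k}\|^2+\gamma_k\|K_{t,k}\|\big)\lesssim\gamma_t,\qquad\sum_{t>k}\|K_{t,k}\|\lesssim1.\tag{B.4}
$$

**Proof of Proposition 2.** Unroll (7). Orthogonality of martingale increments and (B.4) give
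$$
\mathbb E\|z_t\|^2\le Ce^{-c\beta_{0:t}}+C\gamma_t\big(1+\max_{k<t}\mathbb E\|z_k\|^2\big).
$$
We have $C\gamma_t\le1/2$ for all but boundedly many $t$, so induction gives $\sup_t\mathbb E\|z_t\|^2\lesssim1$. Substituting this back proves the claim. ∎

**Proof of Proposition 3.**

*(a)* For the average, $\|G_k\|\lesssim\tau\min(1,\beta_kj)$. If $k\ge n/2$ then $\beta_k\le2\beta_n$, and otherwise $\beta_nj\ge1$. Also $\|M_0\|\lesssim\tau\sum_t\|\Phi_{0:t}\|\lesssim\tau/\beta_0\lesssim n^{-3/8}$. For the last iterate, the bound on $G_k$ follows from (B.1), and $\|M_0\|\lesssim\tau^{-1}e^{-cn\beta_n}$.

*(b), average.* We have $AK_{t,k}=\Lambda_t^{-1}(K_{t,k}-K_{t+1,k})$ and $K_{k+1,k}=\Lambda_k$. Summation by parts gives
$$
A\sum_{t=k+1}^nK_{t,k}=I+\sum_{t=k+1}^n(\Lambda_t^{-1}-\Lambda_{t-1}^{-1})K_{t,k}-\Lambda_n^{-1}K_{n+1,k}.
$$
Multiply by $\Pi$ and use $\Pi A=(\Delta,0)$. Bound the sum by (B.4), and bound the two block rows of the last term separately. This yields
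$$
\|\sqrt n\,G_k-\Pi\|\lesssim(k+k_0)^{b-1}+e^{-c\beta_nj}.\tag{B.5}
$$
Averaging over $k$ gives $\|U_0-\Sigma_\varepsilon\|\lesssim n^{b-1}$.

*(b), last iterate.* Put $H_t=\sum_{k<t}\beta_k^2\Psi_{k+1:t}\Sigma_\varepsilon\Psi_{k+1:t}^\top-\beta_t\Sigma$. By (B.2) and (B.1), $U_0-\Sigma=\beta_n^{-1}H_n+O(r_n)$. The Lyapunov equation for $\Sigma$ gives
$$
H_{t+1}=(I-\beta_t\Delta)H_t(I-\beta_t\Delta)^\top+(\beta_t-\beta_{t+1})\Sigma+\beta_t^3\Delta\Sigma\Delta^\top.\tag{B.6}
$$
Since $\beta_t-\beta_{t+1}\le\beta_t/(t+k_0)$, (B.1) gives $\|H_n\|\lesssim n^{-1}+\beta_n^2$. This proves (b).

*(c)* We use a standard telescoping bound; see [17, 21] for such trace sums in martingale limit theorems. From $1-x\le-\log x$,
$$
\operatorname{tr}\big(U_k^{-1}(U_k-U_{k+1})\big)\le\log\det U_k-\log\det U_{k+1}.
$$
Sum over $k$, and use (b) and $U_n=\tau^2I$.

*(d)* Let $\upsilon>0$ be small, and consider $k$ with $1/(\upsilon\gamma_n)\le j\le\upsilon/\beta_n$. Then $k\ge n/2$, and $\Psi_{k+1:t}=I+O(\upsilon)$ for $k<t\le n$. Both $e^{-c\gamma_{k+1:n}}$ and $j^{-1}\sum_{t=k+1}^ne^{-c\gamma_{k+1:t}}$ are $O(\upsilon)$. By (B.2), for the average and the last iterate respectively,
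$$
G_k=\tau\beta_kj\,\Delta\big(\Pi+O(\upsilon+r_k)\big),\qquad G_k=\tau^{-1}\beta_k\big(\Pi+O(\upsilon+r_k)\big),
$$
with constants depending only on $A$. Since $\Pi\Gamma\Pi^\top\succ0$, we can fix $\upsilon$ and $r_*\le\upsilon^2/4$ so that $G_k\Gamma G_k^\top\succeq cg_j^2I$ for these $k$ whenever $r_k\le r_*$. By A4, $r_k\le r_*$ for all $k\ge n/2$.

Set $N=\lceil4/(\upsilon\gamma_n)\rceil$. For $j>N$ let $J=\min(j,\upsilon/\beta_n)\ge4/(\upsilon\gamma_n)$. Sum the last bound over the indices with between $J/2$ and $J$ remaining steps.

For the last iterate this gives $U_k\succeq c\min(1,\beta_nj)I$, which proves (d). For the average it gives $U_k\succeq cjg_j^2I$ when $j\le C'/\beta_n$, for any fixed $C'$. When $j>C'/\beta_n$ with $C'$ large, the same bound follows from (B.5), applied to the indices with between $j/4$ and $j/2$ remaining steps. Since $j\tau^2\le1$ for the average, (d) follows. ∎

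## Appendix C. CLT for the averaged and last iterates

We prove Theorems 1 and 2 together. The self-bounding use of Lindeberg's method goes back, for martingales, to [3]. Put $\sigma=\delta_n+\tau^\kappa\log n$, and define
$$
M_{k+1}=M_k+\xi_k+\zeta_k,\qquad\xi_k=G_k\varepsilon_{k+1},\qquad\zeta_k=-G_k\tilde A_{k+1}z_k\mathbf 1\{j>N\}.
$$
Let $Y_k=M_k+U_k^{1/2}Z$ and $\rho_*=\max_{k\le n}\rho^{\rm Conv}(Y_k,Y_0)$. By Proposition 3, $Y_0$ is Gaussian with covariance $\succeq cI$. For $k<n$ we also have $U_{k+1}\preceq U_k\preceq CU_{k+1}$ and $\|U_k\|\lesssim j\tau^2$.

Fix a convex set $B\ne\emptyset,\mathbb R^d$. Let $f=f_B$ be as in (3), $D(x)=\operatorname{dist}(x,\partial B)$, and $u_k(x)=\mathbb Ef(x+U_k^{1/2}Z)$.

**Step 1: the Hessian.** For all $y$ and $v$,
$$
|f(y+v)-f(y)|\le\min\Big(1,\frac{3\|v\|}{\sigma+D(y)}\Big)\le\frac{3\|v\|^\kappa}{(\sigma+D(y))^\kappa}.\tag{C.1}
$$
If $D(y)\le2\sigma$, this follows from the Lipschitz bound. Otherwise $f$ is constant on the ball about $y$ of radius $D(y)-\sigma\ge(\sigma+D(y))/3$.

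Fix $k<n$, and write $U=U_{k+1}$, $u=u_{k+1}$ and $W=(U/2)^{1/2}$. Gaussian integration by parts gives
$$
\mathcal H(x):=U^{1/2}\nabla^2u(x)U^{1/2}=2\,\mathbb E\big[f(x+WZ_1+WZ_2)(Z_1Z_1^\top-I)\big].
$$
Define
$$
\Theta_k(x)=\mathbb E\big[(1+\|Z_1\|^3)\,(\sigma+D(x+WZ_1+WZ_2))^{-\kappa}\big].
$$
By (C.1),
$$
\|\mathcal H(x+v)-\mathcal H(x)\|\lesssim\|v\|^\kappa\Theta_k(x).\tag{C.2}
$$
Since $Z_1Z_1^\top-I$ is centered, we may subtract $f(x+WZ_2)$ in the formula for $\mathcal H$. Then (C.1) also gives $\|\mathcal H(x)\|\lesssim\|U\|^{\kappa/2}\Theta_k(x)$. As $\mathcal H$ is bounded, $\|\mathcal H\|\lesssim\|\mathcal H\|^{1/2}$, and therefore
$$
\|\mathcal H(x+v)\|\lesssim\big(\|U\|^{\kappa/4}+\|v\|^{\kappa/2}\big)\Theta_k(x)^{1/2}.\tag{C.3}
$$

**Step 2: anti-concentration.** The density of $WZ_2$ is at most a constant times that of $U_k^{1/2}Z$. Given $Z_1$, the set $\{x:D(x+WZ_1)\le t\}$ is a difference of two nested convex sets. By (2) and the definition of $\rho_*$,
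$$
\mathbb P\big(D(M_k+WZ_1+WZ_2)\le t\mid Z_1\big)\lesssim\min(t,1)+\rho_*.
$$
Integrate against $\kappa(\sigma+t)^{-\kappa-1}dt$ over $t>0$. Since $0<\kappa<1$,
$$
\mathbb E\Theta_k(M_k)\lesssim\Theta:=1+\rho_*\sigma^{-\kappa}.\tag{C.4}
$$

**Step 3: additive noise.** We have $u_k(x)=\mathbb Eu(x+G_k\Gamma^{1/2}Z)$. The vectors $\varepsilon_{k+1}$ and $\Gamma^{1/2}Z$ have the same first two conditional moments, and both lie in the range of $\Gamma$ almost surely. Every $v$ in that range satisfies $vv^\top\preceq C\|v\|^2\Gamma$. By (C.2), the remainder in the second-order Taylor expansion of $u(x+G_kv)$ about $x$ is therefore at most
$$
C\|U^{-1/2}G_kv\|^2\|G_kv\|^\kappa\Theta_k(x)\lesssim\tau^\kappa\|v\|^{2+\kappa}\operatorname{tr}(U_k^{-1}G_k\Gamma G_k^\top)\,\Theta_k(x).
$$
Now A2, (C.4) and Proposition 3(c) give
$$
\sum_k|\mathbb Eu_{k+1}(M_k+\xi_k)-\mathbb Eu_k(M_k)|\lesssim\Theta\,\tau^\kappa\log n.\tag{C.5}
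$$

**Step 4: multiplicative noise.** Let $j>N$. Taylor's formula gives
$$
\begin{aligned}
&|u(x+\xi_k+\zeta_k)-u(x+\xi_k)-\nabla u(x)\cdot\zeta_k|\\
&\qquad\lesssim\|U^{-1/2}\zeta_k\|^2+\|U^{-1/2}\zeta_k\|\,\|U^{-1/2}\xi_k\|\sup_{0\le t\le1}\|\mathcal H(x+t\xi_k)\|.
\end{aligned}
$$
Take $x=M_k$. The gradient term has conditional mean zero. By Proposition 3(d), $\|U^{-1/2}G_k\|\lesssim\lambda_j$. By (C.3), the supremum is at most
$$
C(j\tau^2)^{\kappa/4}\big(1+\|\varepsilon_{k+1}\|^{\kappa/2}\big)\Theta_k(M_k)^{1/2}.
$$
Cauchy–Schwarz and A2 give $\mathbb E_k[\|\tilde A_{k+1}\|\|\varepsilon_{k+1}\|(1+\|\varepsilon_{k+1}\|^{\kappa/2})]\lesssim1$. Put $m_k=\mathbb E^{1/2}\|z_k\|^2$. A second use of Cauchy–Schwarz, with (C.4), gives
$$
|\mathbb Eu_{k+1}(M_{k+1})-\mathbb Eu_{k+1}(M_k+\xi_k)|\lesssim\lambda_j^2\big(m_k^2+(j\tau^2)^{\kappa/4}m_k\Theta^{1/2}\big).\tag{C.6}
$$

For $k\ge n/2$, Proposition 2 gives $m_k\lesssim\gamma_n^{1/2}$. Moreover $\sum_j\lambda_j^2\lesssim\log n$ and $\sum_j\lambda_j^2(j\tau^2)^{\kappa/4}\lesssim1$.

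For $k<n/2$, we have $\lambda_j^2(1+(j\tau^2)^{\kappa/4})\lesssim1/n$ and $m_k\lesssim1$. Also $\sum_{k<n}m_k\lesssim\beta_n^{-1}+n\gamma_n^{1/2}$.

Hence the sum of (C.6) over $k$ is $O(\delta_n\Theta)$.

**Step 5: conclusion.** Telescope $\mathbb Ef(Y_k)=\mathbb Eu_k(M_k)$, take the supremum over $B$ and $k$, and apply (3). We obtain
$$
\rho_*\le C\sigma\Theta=C\sigma+C\sigma^{1-\kappa}\rho_*.
$$
Since $\sigma\to0$, it follows that $\rho_*\lesssim\sigma$.

The difference $T-Y_n$ consists of $-\tau Z$ and the last $N$ multiplicative increments. Thus $\mathbb E\|T-Y_n\|^2\lesssim\tau^2(1+N\gamma_n)\lesssim\tau^2$. Chebyshev's inequality and (9) give $\mathbb P(\|T-Y_n\|>\sigma)\lesssim\sigma$, so $\rho^{\rm Conv}(T,Y_0)\lesssim\sigma$ by (3). Finally, (4), (9) and Proposition 3(a),(b) give $\rho^{\rm Conv}(Y_0,\mathcal N(0,\Sigma))\lesssim\delta_n$. ∎

## Appendix D. Lower bounds

We prove Theorem 3. In example (10) we have $|w_k|\le C$, and (8) reads
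$$
T=\sum_{k<n}\big\{\alpha_k(1+|w_k|)s_{k+1}+\alpha_k's'_{k+1}\big\},\qquad\alpha_k=G_k(1,0)^\top,\quad\alpha_k'=G_k(1,1)^\top.
$$
Let $M_k$ be the partial sums, and put $v_k=\sum_{i\ge k}(\alpha_i^2+\alpha_i'^2)$. Then $v_0\lesssim1$, so $\mathbb EM_k^4\lesssim1$ by Azuma's inequality.

**Step 1: excess variance of the average.** Let $Q_k=\sqrt n\,\alpha_k=\beta_k\sum_{t=k+1}^n\Psi_{k+1:t}$. Telescoping gives $\sum_kQ_k=\sum_{t=1}^n(1-\Psi_{0:t})\ge n-Cn^{1/8}$. Also $Q_k\le1/2$ when $j\le1/(4\beta_n)$. Therefore
$$
v_0-1\ge\frac1n\sum_k(Q_k-1)^2+\frac2n\sum_k(Q_k-1)\ge cn^{b-1}-Cn^{-7/8}.
$$

**Step 2: excess variance of the last iterate.** Here $\sum_k\alpha_k^2-1/2=H_n/\beta_n$. The forcing terms in (B.6) are positive, and the initial value contributes $O(e^{-cn\beta_n})$. Each of the last $\lfloor1/\beta_n\rfloor$ steps contributes at least $c\beta_n/n$. Hence $H_n\ge c/n$.

Next, for $j\le1/(8\gamma_n)$,
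$$
\tau\alpha_k'=\beta_k\Psi_{k+1:n}-\gamma_k\sum_{i=k+1}^{n-1}\beta_i\Psi_{i+1:n}\prod_{l=k+1}^{i-1}(1-\gamma_l)\ge\beta_k\big(1-j(\beta_k+\gamma_k)\big)\ge\frac{\beta_n}2.
$$
Thus $\sum_k\alpha_k'^2\ge cr_n$, and $v_0-1/2\ge c(n^{b-1}+n^{a-b})$.

**Step 3: a test function.** Following [7], take $f(x)=e^{-x^2/(2R^2)}$ with a large constant $R$. Its superlevel sets are intervals, so $|\mathbb Ef(T)-\mathbb Ef(Y)|\le\rho^{\rm Conv}(T,Y)$ for $Y\sim\mathcal N(0,\Sigma)$.

Let $u_k(x)=\mathbb Ef(x+v_k^{1/2}Z)$. Expand each increment to third order and telescope:
$$
\mathbb Ef(T)-\mathbb Ef(v_0^{1/2}Z)=\frac12\sum_k\alpha_k^2\,\mathbb E\big[u_{k+1}''(M_k)(2|w_k|+w_k^2)\big]+O(\tau).\tag{D.1}
$$
Expanding $f''$ at zero gives $u''_{k+1}(x)\le-R^{-2}+CR^{-4}(1+x^2)$. The variable $w_k$ is a Rademacher sum, so Khintchine's inequality gives $\mathbb E|w_k|\ge c\,\mathbb E^{1/2}w_k^2$. By Cauchy–Schwarz, the expectation inside the sum in (D.1) is at most $(-cR^{-2}+CR^{-4})\mathbb E^{1/2}w_k^2$. Fix $R$ so that this coefficient is negative.

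The recursion $\mathbb Ew_{k+1}^2=(1-\gamma_k)^2\mathbb Ew_k^2+\gamma_k^2$ gives $\mathbb Ew_k^2\ge c\gamma_n$ for $n/2\le k\le n$. Moreover $\sum_{k\ge n/2}\alpha_k^2\ge c$. This follows from (B.5) for the average, and from Step 2 and Proposition 3(a) for the last iterate. Hence the right side of (D.1) is at most $-c\gamma_n^{1/2}+C\tau$.

The function $v\mapsto\mathbb Ef(v^{1/2}Z)=(1+v/R^2)^{-1/2}$ has derivative between two negative constants for bounded $v\ge0$. Steps 1 and 2 therefore give
$$
\mathbb Ef(Y)-\mathbb Ef(T)\ge c\,\delta_n-C\tau-Cn^{-7/8}.
$$
Both subtracted terms are $o(n^{-a/2})$, which proves the theorem. ∎

If the term $s_{k+1}|w_k|$ is deleted from (10), the data are i.i.d. and the sum in (D.1) vanishes. The same proof then gives the lower bound $c(n^{b-1}+n^{a-b})-Cn^{-b/2}$ for the last iterate, as used in Section 3.4.

## Appendix E. Local approximation and Markov noise

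We prove Theorem 4. Set $q=(L+2)\log n$.

**Step 1: Poisson decomposition.** Under B1, put $h^\varepsilon_k=\sum_{i>k}\mathbb E_k\varepsilon_i$ and $h^A_k=\sum_{i>k}\mathbb E_k\tilde A_i$. Both are uniformly bounded. Under A1, put $h_k^\varepsilon=0$ and $h_k^A=0$. Define
$$
\hat\varepsilon_{k+1}=\varepsilon_{k+1}+h^\varepsilon_{k+1}-h_k^\varepsilon,\qquad\hat A_{k+1}=\tilde A_{k+1}+h^A_{k+1}-h^A_k,\qquad v_k=h^\varepsilon_k-h_k^Az_k.
$$
Then $\hat\varepsilon_{k+1}$ and $\hat A_{k+1}z_k$ are martingale differences. Under B1, the stationary covariance of $\hat\varepsilon$ is $\Gamma$ [9, Chapter 21], and $\mathbb E_i[\hat\varepsilon_{i+1}\hat\varepsilon_{i+1}^\top]$ is a fixed bounded function of $X_i$ for $i\ge1$. So in both settings (take $\varrho=1/2$ under A1),
$$
\|\mathbb E_k[\hat\varepsilon_{i+1}\hat\varepsilon_{i+1}^\top]-\Gamma\|\lesssim\varrho^{i-k},\qquad i\ge k.\tag{E.1}
$$

Substitution in (7) shows that $y_k=z_k+\Lambda_kv_k$ satisfies
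$$
y_{k+1}=(I-\Lambda_kA)y_k+\Lambda_k(\hat\varepsilon_{k+1}-\hat A_{k+1}z_k+\chi_k),\tag{E.2}
$$
where
$$
\chi_k=A\Lambda_kv_k-h^A_{k+1}(z_{k+1}-z_k)+(\Lambda_k^{-1}\Lambda_{k+1}-I)v_{k+1},\qquad\|\chi_k\|\lesssim\iota\gamma_k(1+\|z_k\|).
$$
Hence
$$
T=M_0'+\sum_{k<n}(G_k\hat\varepsilon_{k+1}+\zeta_k),\qquad\zeta_k=-G_k\hat A_{k+1}z_k+e_k.\tag{E.3}
$$
Here $M_0'$ is the contribution of $y_0$, and $\|M_0'\|\lesssim n^{-1/3}$ as in Proposition 3(a). For the average and the last iterate respectively,
$$
e_k=G_k\chi_k-\tau\beta_{k+1}\Delta v^\theta_{k+1},\qquad e_k=G_k\chi_k-\tau v_n^\theta\mathbf 1\{k=n-1\}.
$$
Since $r_k\lesssim\min(1,\beta_nj)$ for $j>N$, and $N\gamma_n\lesssim1$,
$$
\|e_k\|\lesssim\iota g_j\gamma_k(1+\|z_k\|)\ \ (j>N),\qquad\sum_{j\le N}\|e_k\|\lesssim\tau\big(1+\max_{j\le N}\|z_k\|\big).\tag{E.4}
$$

**Step 2: a pathwise bound.** Fix $s$ and $R\ge1$. Unroll (E.2) from time $s$, and apply Azuma's inequality to the martingale part with $z_k$ replaced by $z_k\mathbf 1\{\|z_k\|\le R\}$. By Lemma 1 and (B.4), outside an event of probability $Cne^{-q}$,
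$$
\|z_t\|\le C_0\big(e^{-c\beta_{s:t}}\|z_s\|+R\sqrt{q\gamma_t}\big)\quad\text{for all }t\in(s,n]\text{ with }\max_{s\le k<t}\|z_k\|\le R.\tag{E.5}
$$
Here $C_0\ge1$ does not depend on $s$ or $R$.

Let $k_1$ be the first index with $C_0\sqrt{q\gamma_{k_1}}\le1/2$. Then $k_1\lesssim q^{1/a}$. Since $a>1/2$, we have $\gamma_{0:k_1}\lesssim q^{(1-a)/a}=o(\log n)$. The deterministic bound $1+\|z_{k+1}\|\le(1+C\gamma_k)(1+\|z_k\|)$ gives $\max_{k\le k_1}\|z_k\|\le R_0$, with $1\le R_0=n^{o(1)}$.

Put $k_2=\lceil n^{1/7}\rceil$. Apply (E.5) with $s=k_1$ and $R=2C_0R_0$. By induction $\|z_t\|\le R$ for all $t\le n$, and then (E.5) gives $\|z_t\|\le1$ for $t\ge k_2/2$. Apply (E.5) again, from time $\lceil k_2/2\rceil$ and with radius $1$. With probability at least $1-Cne^{-q}$,
$$
\max_{t\le n}\|z_t\|\le R=n^{o(1)},\qquad\|z_t\|\le C_2\sqrt{q\gamma_t}\le1\quad(k_2\le t\le n).\tag{E.6}
$$

Let $\Omega_0\in\mathcal F_{k_2}$ be the event on which both of the following hold:

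- $\max_{t\le k_2}\|z_t\|\le R$;
- with conditional probability one, every $\hat\varepsilon_i$ with $i>k_2$ lies in the range of $\Gamma$.

The second condition is automatic under A1. Under B1 it holds when $X_{k_2}$ lies in a set of full $\pi$-measure, because the stationary covariance of $\hat\varepsilon$ is $\Gamma$. It therefore fails with probability $O(\varrho^{k_2})$. Thus $\mathbb P(\Omega_0^c)\lesssim ne^{-q}$. We now work under $\mathbb P(\cdot\mid\Omega_0)$, which leaves $\mathbb E_k$ unchanged for $k\ge k_2$.

**Step 3: applying Proposition 1.** Let $M_{k_2}$ be the right side of (E.3) with the sum restricted to $k<k_2$. For $k\ge k_2$ set
$$
\zeta_k^*=\zeta_k\mathbf 1\{j>N,\ \|z_k\|\le C_2\sqrt{q\gamma_k}\},\qquad\xi_k=G_k\hat\varepsilon_{k+1}+\zeta_k^*,\qquad M_{k+1}=M_k+\xi_k,
$$
$$
V_k=\sum_{i=k}^{n-1}G_i\,\mathbb E_k[\hat\varepsilon_{i+1}\hat\varepsilon_{i+1}^\top]\,G_i^\top.
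$$
By (E.4), $\|\zeta_k^*\|\lesssim g_j\sqrt{q\gamma_k}\lesssim g_j$. By (E.1), $\|V_k-U_k\|\lesssim\tau^2$. The increment of $V$ is
$$
D_k=-G_k\mathbb E_k[\hat\varepsilon_{k+1}\hat\varepsilon_{k+1}^\top]G_k^\top+\sum_{i>k}G_i\,(\mathbb E_{k+1}-\mathbb E_k)[\hat\varepsilon_{i+1}\hat\varepsilon_{i+1}^\top]\,G_i^\top.
$$
The middle factor of the $i$-th term is symmetric, has norm $O(\varrho^{i-k})$, and has range inside that of $\Gamma$. It therefore lies between $\pm C\varrho^{i-k}\Gamma$. Consequently $\xi_k\xi_k^\top\preceq S_k$ and $\pm D_k\preceq S_k$ for
$$
S_k=C\sum_{i=k}^{n-1}\varrho^{i-k}G_i\Gamma G_i^\top+Cg_j^2\,\mathbf 1\{j>N\}\,I.
$$

We apply Proposition 1 from time $k_2$, with $C'\tau$ in place of $\tau$. For $C'$ large, $S_k\preceq(C'\tau)^2I$ and $\tilde V_k\succeq U_k$. So (5) holds with $\ell_k^2=\operatorname{tr}(U_k^{-1}S_k)$. Since $U_k^{-1}\preceq U_i^{-1}$ for $i\ge k$, Proposition 3(c),(d) gives $\sum_k\ell_k^2\lesssim\log n$.

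To check (6), note that only terms containing $\zeta_k^*$ survive in $\mathbb E_k\xi_k$ and in $\mathbb E_k[\xi_k\xi_k^\top+D_k]$. Both expressions vanish for $j\le N$. For $j>N$,
$$
\|\mathbb E_k\xi_k\|\lesssim\iota g_j\gamma_k,\qquad\|\mathbb E_k[\xi_k\xi_k^\top+D_k]\|\lesssim g_j^2\sqrt{q\gamma_k}.
$$
By Proposition 3(d), we may take $\eta_k=C(\iota\sqrt q\,\lambda_j\gamma_k+q^{3/2}\lambda_j^2\gamma_k^{1/2})$.

For $k\ge n/2$, use $\gamma_k\le2\gamma_n$, $\sum_j\lambda_j\lesssim1/\tau$ and $\sum_j\lambda_j^2\lesssim\log n$. For $k<n/2$, use $\lambda_j\lesssim1/(n\tau)$ and $\lambda_j^2\lesssim1/n$. This gives
$$
\sum_k\eta_k\lesssim\iota\sqrt q\,\gamma_n/\tau+q^{3/2}\gamma_n^{1/2}\log n,
$$
which tends to zero because $a>1/2$. Hence $M_n$ and $M_{k_2}+V_{k_2}^{1/2}Z$ are $(\eta,h,Cne^{-q})$-close, with $\eta$ and $h$ of the order stated in the theorem.

**Step 4: the two ends.** On the event (E.6), $T-M_n=\sum_{j\le N}\zeta_k$. Truncate $z_k$ at the level in (E.6), and apply Azuma's inequality and (E.4). Outside an event of probability $Cne^{-q}$,
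$$
\|T-M_n\|\lesssim\tau\sqrt{q\gamma_n}\sqrt{qN}+\tau\lesssim q\tau.
$$
So $T$ and $M_n$ are $(0,Cq\tau,Cne^{-q})$-close.

For $k<k_2$, both estimators have $g_j\lesssim n^{-1/2}$. On $\Omega_0$ it follows that
$$
\|M_{k_2}\|\lesssim n^{-1/3}+k_2Rn^{-1/2}\lesssim\delta_n,\qquad\|V_{k_2}-\Sigma\|\lesssim\tau^2+k_2/n+\delta_n\lesssim\delta_n.
$$
Apply (4), given $\mathcal F_{k_2}$, on a ball of radius $C\sqrt q$. Both Gaussian laws put mass at most $Ce^{-q}$ outside this ball. Thus $M_{k_2}+V_{k_2}^{1/2}Z$ and $Y$ are $(Cq\delta_n,0,Ce^{-q})$-close.

Chain the three closeness relations and remove the conditioning on $\Omega_0$. The total additive error is $O(ne^{-q})=O(n^{-L-1})$, which is at most $n^{-L}$ for large $n$. ∎
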